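# Transportation Polytopes, Induction on Mass and Positive Definite Kernels on Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two integral histograms $r$ and $c$ of mass $N$, Cuturi [2007] sums $\varphi_a(F)e^{-\langle F,T\rangle}$ over all integral transportation plans $F$ from $r$ to $c$, where $\varphi_a$ is a product of powers of factorials. His main theorem asserts that this sum is a positive definite kernel for $0\le a<2$ whenever $[e^{-t_{ij}}]$ is positive semidefinite. We show that the assertion is false for every $0<a<\frac12$, and we prove it for all other $a\ge0$, including $a\geq 2$. The proof is a short induction on $N$ whose only outside ingredient is the Schur product theorem. The same induction covers the permanent kernel, the number of plans and the unweighted generating function. Finally, we locate the error in the original argument, identify the kernel which that argument really produces, and prove it positive definite for all $a\ge0$.

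## 1 Introduction

A natural way to compare two histograms $r$ and $c$ is to look at the set $U(r,c)$ of integral plans that carry one onto the other. Given a matrix $T$ of costs between bins, optimal transportation keeps only the cheapest plan. To obtain positive definite kernels, Cuturi [2007] sums over all plans instead. He treats binary histograms, for which the sum is a permanent, with convolution kernels, and the number of plans with the Robinson-Schensted-Knuth correspondence. His main theorem [Cuturi, 2007, Proposition 3] concerns the family

$$
k_{\varphi_a}(r,c)=\sum_{F\in U(r,c)}\varphi_a(F)\,e^{-\langle F,T\rangle},
\qquad
\varphi_a(F)=\prod_i\frac{(2f_{ii})!^a}{f_{ii}!}\prod_{i\ne j}f_{ij}!^{\,2a-1},
$$

and states that $k_{\varphi_a}$ is positive definite if $0\le a<2$ and $[e^{-t_{ij}}]$ is positive semidefinite.

The argument given there combines the random permanents of Barvinok [2008] with a moment theorem of Berg and Duran [2004]. The unweighted sum, left open in 2007, was later shown to be positive definite by encoding histograms as words and averaging over the symmetric group [Cuturi, 2012]. That paper is the closest earlier work. It does not treat the family $\varphi_a$, for which we know of no later proof or correction.

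The 2007 theorem cannot be proved as printed, because part of it is false. We establish the exact statement:

> *Let $a\ge0$. The kernel $k_{\varphi_a}$ is positive definite for all dimensions, all masses and all $T$ with $[e^{-t_{ij}}]$ positive semidefinite if and only if $a=0$ or $a\ge\frac12$.*

Our method is to remove some mass from one cell of a plan. This expresses the kernel at mass $N$ through the kernels at smaller masses, in a form that visibly preserves positivity.

The device has classical roots. For the number of plans, our recursion is a differentiated form of the power sum expansion of the Cauchy product [Macdonald, 1995, Section I.4], and it is analogous to the recursion for partition functions of bosons [Borrmann and Franke, 1993]. Its coefficients are those of a logarithmic derivative. Katti [1967] used them to characterize infinitely divisible laws, and they also appear in recent work on the complexity of counting matrices with given margins [arXiv:2612.34544]. Our contribution is their application to these kernels.

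Section 2 presents the induction, and Section 3 applies it to $\varphi_a$. Together they contain the whole proof of positivity. Section 4 gives the counterexamples, and Section 5 returns to the earlier proofs.

## 2 Product weights, volumes and permanents

Let $\mathbb N=\{0,1,\dots\}$ and $\Sigma_{d,N}=\{r\in\mathbb N^d:\sum_i r_i=N\}$. For $r,c\in\mathbb Z^d$, let $U(r,c)$ be the set of matrices $F\in\mathbb N^{d\times d}$ with row sums $r$ and column sums $c$. It is empty if $r$ or $c$ has a negative coordinate. We write $e_i$ for the unit vectors, $E_{ij}$ for the matrix units, $I$ for the identity and $J$ for the matrix of ones.

Positive semidefinite matrices are real and symmetric, and a kernel is *positive definite* if all its Gram matrices are positive semidefinite. We use the theorem of Schur [1911]: *the entrywise product $A\circ B$ of two positive semidefinite matrices is positive semidefinite.*

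A *weight* is a real sequence $(w(n))_{n\in\mathbb N}$ with $w(0)=1$. It determines numbers $\hat w(1),\hat w(2),\dots$ one after the other through

$$
n\,w(n)=\sum_{m=1}^n\hat w(m)\,w(n-m),\qquad n\in\mathbb N. \tag{1}
$$

Substitution in (1) shows three facts:

- If $w(n)=1$ for all $n$, then $\hat w=(1,1,1,\dots)$.
- If $w(n)=1/n!$, then $\hat w=(1,0,0,\dots)$.
- Multiplying each $w(n)$ by $s^n$ multiplies each $\hat w(m)$ by $s^m$ (we agree that $0^0=1$).

Given a weight $w_{ij}$ for each cell, put

$$
W(F)=\prod_{i,j}w_{ij}(f_{ij}),\qquad k_w(r,c)=\sum_{F\in U(r,c)}W(F).
$$

**Proposition 1** *If the $d\times d$ matrix $[\hat w_{ij}(m)]$ is positive semidefinite for every $m\ge1$, then $k_w$ is positive definite on $\Sigma_{d,N}$ for every $N$.*

*Proof.* Let $r,c\in\Sigma_{d,N}$ and $F\in U(r,c)$. Applying (1) in the cell $(i,j)$ gives

$$
f_{ij}\,W(F)=\sum_{m=1}^{f_{ij}}\hat w_{ij}(m)\,W(F-mE_{ij}).
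$$

Sum over all cells and all $F$. The entries of $F$ add up to $N$, and subtracting $mE_{ij}$ maps the plans with $f_{ij}\ge m$ bijectively onto $U(r-me_i,c-me_j)$. Hence

$$
N\,k_w(r,c)=\sum_{m=1}^N\sum_{i,j}\hat w_{ij}(m)\;k_w(r-me_i,\,c-me_j). \tag{2}
$$

We now use induction on $N$, starting from $k_w(0,0)=1$. Fix $1\le m\le N$. By the induction hypothesis, $k_w$ is positive definite on the integer vectors of sum $N-m$, since those with a negative coordinate only add zero rows and columns. By Schur's theorem, the summand in (2) is a positive definite kernel of the pairs $(r,i)$ and $(c,j)$. Testing it against coefficients that do not depend on $i$ shows that its sum over $i,j$ is positive definite in $r$ and $c$. Summing over $m$ and dividing by $N$ completes the induction. ■

The choice $w_{ij}(n)=\kappa_{ij}^n$ recovers Theorem 1 of [Cuturi, 2012].

**Corollary 2** *If $[\kappa_{ij}]$ is positive semidefinite, then $(r,c)\mapsto\sum_{F\in U(r,c)}\prod_{i,j}\kappa_{ij}^{f_{ij}}$ is positive definite on $\Sigma_{d,N}$.*

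*Proof.* Here $[\hat w_{ij}(m)]=[\kappa_{ij}^m]$, which is positive semidefinite by Schur's theorem. ■

Propositions 1 and 2 of [Cuturi, 2007] are special cases. Taking $[\kappa_{ij}]=J$ gives the volume $|U(r,c)|$. For the permanent, take finitely many clouds of $N$ points in a space with a positive definite kernel $\kappa$. Give each point of each cloud its own bin, and let $[\kappa_{ij}]$ be the Gram matrix of all these points. The clouds become binary histograms, the plans become bijections, and the sum becomes $\operatorname{per}[\kappa(x_i,y_j)]$.

## 3 The weighted generating functions for $a=0$ and $a\ge\frac12$

The function $\varphi_a$ uses one weight on the diagonal and another off it, respectively

$$
u(n)=\frac{(2n)!^a}{n!},\qquad v(n)=n!^{\,2a-1}. \tag{3}
$$

**Proposition 3** *Let $[e^{-t_{ij}}]$ be positive semidefinite, and let $a=0$ or $a\ge\frac12$. Then $k_{\varphi_a}$ is positive definite on $\Sigma_{d,N}$ for every $N$.*

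In view of Proposition 1, all we need is an inequality between real numbers. In the following lemma, the bound $\hat v\ge0$ is the classical result on log-convex sequences [Warde and Katti, 1971], and the subtraction in the proof goes back to Kaluza [1928]. The same subtraction also compares two sequences.

**Lemma 4** *Let $0<\rho_1\le\rho_2\le\cdots$ and $1\le\lambda_1\le\lambda_2\le\cdots$. The weights $v(n)=\rho_1\cdots\rho_n$ and $u(n)=\lambda_1\cdots\lambda_n\,v(n)$ satisfy $\hat u(n)\ge\hat v(n)\ge0$ for all $n\ge1$.*

*Proof.* Write (1) for $v$ at $n$, subtract $\rho_n$ times (1) at $n-1$, and rearrange:

$$
\hat v(n)=v(n)+\sum_{m=1}^{n-1}\hat v(m)\,v(n-1-m)\,(\rho_n-\rho_{n-m}).
$$

By induction, $\hat v(n)\ge0$. The same identity holds for $u$, with each $\rho_l$ replaced by $\lambda_l\rho_l$. We have $u\ge v$ and, for $l<n$,

$$
\lambda_n\rho_n-\lambda_l\rho_l\ \ge\ \lambda_n(\rho_n-\rho_l)\ \ge\ \rho_n-\rho_l\ \ge\ 0 .
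$$

Comparing the two identities term by term gives $\hat u(n)\ge\hat v(n)$, again by induction. ■

*Proof of Proposition 3.* With $u,v$ as in (3), we have $k_{\varphi_a}=k_w$ for $w_{ii}(n)=e^{-nt_{ii}}u(n)$ and $w_{ij}(n)=e^{-nt_{ij}}v(n)$ when $i\ne j$. Therefore

$$
[\hat w_{ij}(m)]=[e^{-mt_{ij}}]\circ\Big(\hat v(m)\,J+\big(\hat u(m)-\hat v(m)\big)\,I\Big).
$$

By Schur's theorem and Proposition 1, it suffices to check that $\hat u\ge\hat v\ge0$. For $a=0$, both sequences equal $(1,0,0,\dots)$. For $a\ge\frac12$, apply Lemma 4 with $\rho_n=n^{2a-1}$ and $\lambda_n=(4-2/n)^a$. ■

## 4 Counterexamples for $0<a<\frac12$

The failure of the printed statement can be checked by hand. Take $d=2$, $N=3$ and $T=0$, and abbreviate the weights (3) to $u_n,v_n$. The Gram matrix of $k_{\varphi_a}$ on $(3,0),(2,1),(1,2),(0,3)$ is

$$
\begin{pmatrix}
u_3&u_2&u_1v_2&v_3\\
u_2&u_1u_2+u_1&u_1^2+v_2&u_1v_2\\
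u_1v_2&u_1^2+v_2&u_1u_2+u_1&u_2\\
v_3&u_1v_2&u_2&u_3
\end{pmatrix}.
$$

Its quadratic form at $(1,-1,1,-1)$ equals

$$
Q(a)=\tfrac13(720^a-36^a)+48^a-2\cdot24^a+2\cdot8^a-3\cdot4^a+2\cdot2^a .
$$

Since $Q(0)=0$ and $Q'(0)=\frac13\log\frac{20}{27}<0$, the form is negative for all small $a>0$. Allowing larger $d$ and $N$ rules out the whole interval, even when $T$ is a metric.

**Proposition 5** *For every $0<a<\frac12$ there exist $d$, $N$ and $\varepsilon>0$ such that, for $T=\varepsilon(J-I)$, the matrix $[e^{-t_{ij}}]$ is positive semidefinite but $k_{\varphi_a}$ is not positive definite on $\Sigma_{d,N}$.*

The obstruction is a negative coefficient $\hat v(N)$. Its existence amounts to the fact that the Conway-Maxwell-Poisson law with exponent $1-2a$ is not infinitely divisible [Geng and Xia, 2022]. We include a direct proof.

**Lemma 6** *If $0<\theta<1$ and $v(n)=n!^{-\theta}$, then $\hat v(N)<0$ for some $N$.*

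*Proof.* Dividing (1) by $v(n)$ gives

$$
n=\sum_{m=1}^n\hat v(m)\,\big(n(n-1)\cdots(n-m+1)\big)^\theta .
$$

Suppose that all $\hat v(m)$ are nonnegative. Each term is then at most $n$, and letting $n\to\infty$ shows that $\hat v(m)=0$ whenever $m\theta>1$. Since $\hat v(1)=1$, there is a largest $L$ with $\hat v(L)>0$. The right side is asymptotic to $\hat v(L)n^{L\theta}$, so $L\theta=1$ and $\hat v(L)=1$. In particular $L\ge2$. Keeping only the terms $m=1$ and $m=L$ yields $n\ge n^\theta+(n-L+1)$, which is false for large $n$. ■

*Proof of Proposition 5.* Take $N$ from Lemma 6 with $\theta=1-2a$. Let $\ell$ be the kernel $k_w$ on $N$ bins in which every cell, diagonal or not, has weight $v$. Let $\omega$ be a primitive $N$-th root of unity, and put

$$
\chi(r)=\omega^{r_1+2r_2+\cdots+Nr_N},\qquad
S_n=\sum_{r,c\in\Sigma_{N,n}}\chi(r)\overline{\chi(c)}\,\ell(r,c).
$$

Multiply (2) by $\chi(r)\overline{\chi(c)}$ and sum over $r,c\in\Sigma_{N,N}$. Since $\chi(r)=\omega^{jm}\chi(r-me_j)$, we obtain

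$$
N S_N=\sum_{m=1}^N\hat v(m)\,\Big|\sum_{j=1}^N\omega^{jm}\Big|^2S_{N-m}=N^2\,\hat v(N)<0,
$$

because the inner sum vanishes for $m<N$ and $S_0=1$.

Now take $T=0$ and $d=MN$, and split the bins into $M$ blocks of size $N$. For $r\in\Sigma_{N,N}$, let $r^{(p)}\in\Sigma_{d,N}$ be the copy of $r$ supported on block $p$. If $p\ne q$, no plan from $r^{(p)}$ to $c^{(q)}$ uses a diagonal cell, so $k_{\varphi_a}(r^{(p)},c^{(q)})=\ell(r,c)$. Thus

$$
\sum_{p,q=1}^M\ \sum_{r,c\in\Sigma_{N,N}}\chi(r)\overline{\chi(c)}\;k_{\varphi_a}(r^{(p)},c^{(q)})=MA+M(M-1)S_N,
$$

where $A$, the contribution of one pair $p=q$, is real and does not depend on $M$.

Fix $M$ so large that this value is negative. By continuity, the left side stays negative for $T=\varepsilon(J-I)$ with $\varepsilon>0$ small. A positive semidefinite matrix has a nonnegative Hermitian form, so $k_{\varphi_a}$ is not positive definite. Yet $[e^{-t_{ij}}]=e^{-\varepsilon}J+(1-e^{-\varepsilon})I$ is positive semidefinite. ■

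## 5 Discussion

### 5.1 The kernel computed by the random permanent

Lemma 6 of [Cuturi, 2007] takes independent variables $\gamma_1,\dots,\gamma_d$ with $E[\gamma_i^n]=n!^a$ and factors $E\big[\prod_{i,j}(\gamma_i\gamma_j)^{f_{ij}}\big]$ over the cells. This step is valid in [Barvinok, 2008], where each cell has its own variable. Here, however, $\gamma_i$ is shared by a whole row and a whole column, and the correct value is

$$
E\Big[\prod_i\gamma_i^{\,r_i+c_i}\Big]=\prod_i(r_i+c_i)!^a .
$$

The argument therefore produces the kernel

$$
\tilde k_a(r,c)=k_{\varphi_0}(r,c)\prod_i(r_i+c_i)!^a
$$

in place of $k_{\varphi_a}$. One could thus repair the theorem by changing the kernel and keeping the range of $a$. This version also needs neither the moment theorem nor the bound $a<2$.

**Proposition 7** *If $[e^{-t_{ij}}]$ is positive semidefinite, then $\tilde k_a$ is positive definite on $\Sigma_{d,N}$ for every $a\ge0$.*

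*Proof.* We have $(p+q)!^a=p!^a\,q!^a\binom{p+q}{p}^a$. By Proposition 3 for $a=0$ and Schur's theorem, it is enough to show that $\binom{p+q}{p}^a$ is positive definite in $p,q\in\mathbb N$. This is the known infinite divisibility of the Pascal matrix [Bhatia, 2006], whose proof we recall. As $L\to\infty$,

$$
\prod_{n=1}^L\Big(1-\frac{p}{n+p}\cdot\frac{q}{n+q}\Big)^{-1}
=\binom{p+q}{p}\frac{(L+p)!\,(L+q)!}{L!\,(L+p+q)!}\ \longrightarrow\ \binom{p+q}{p}.
$$

The kernel $(1-xy)^{-a}$ is positive definite on $[0,1)$, being a power series in $xy$ with nonnegative coefficients. Raise the display to the power $a$, apply Schur's theorem and pass to the limit. ■

### 5.2 Comparison with the earlier proofs

The arguments for generating functions in [Cuturi, 2007] and [Cuturi, 2012] both lift histograms to words of length $N$, symmetrize over permutations, and return to plans by counting the permutations that induce each plan. They must then compensate for the factorials created by this count. The first invokes the Berg-Duran measures for this purpose. The second proves separately that $\prod_{i,j}f_{ij}!$ is a positive definite kernel on words.

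Identity (2) works directly with plans and replaces all of these steps. With Schur's theorem it gives the unweighted generating function at once, and the volume without Young tableaux. The weights $\varphi_a$ require in addition only the scalar comparison of Lemma 4. For the permanent alone the original proof is already very short, and we claim no gain there.
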